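\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TEE}{\mathrm{TEE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}

\begin{document}

\title{Time Evolution Error in One Space Dimension:\\ Maximum-Norm Recovery at Order Two\\ and a Universal Equation at Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partial differential equation (PDE) learned from data is often validated by evolving it in time and comparing the result with the data. This is the Time Evolution Error (TEE) of Kang, Liao and Liu. We ask whether a small TEE implies a correct equation, for scalar polynomial evolution equations in one space dimension and their exact smooth solutions. The answer changes between order two and order three.

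Suppose the dictionary has order at most two, and its features are locally linearly independent on the smooth data. We prove that the solutions of any wrong candidate stay a positive distance from the data in the maximum norm, even if the candidate is ill posed or of mixed type. On compact sets of second-order, constant-coefficient candidates from the quadratic dictionary, this distance bounds the coefficient error linearly.

At order three, a single equation can fit all data. The solutions of $u_t=u_{xxx}+u^{11}u_x^5$ with smooth compactly supported initial data uniformly approximate every continuous function on $\R\times[0,T]$ that vanishes at infinity. On a bounded rectangle with unprescribed boundary values, we prove density for large families of equations. For example, the solutions of the quartic KdV equation are dense in $L^q$ exactly when $q<4$.
\end{abstract}

\section{Introduction}

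A proposed law of evolution is tested by solving it and comparing the solution with observations. When the law is selected automatically from many candidates, this comparison is often the main evidence in its favor. We study how much such evidence proves.

Let $u_i^n\approx u(x_i,t_n)$ be samples of one trajectory. The IDENT algorithm of Kang, Liao and Liu \cite{KLL} proposes candidate equations $u_t=\cF(x,u,u_x,u_{xx})$ by sparse regression. It evolves each candidate to obtain values $v_i^n$, and keeps the one with the smallest Time Evolution Error
\[
\TEE=\sum_{i,n}|v_i^n-u_i^n|\,\Delta x\,\Delta t .
\]
The convergence theory of numerical schemes explains why the true equation should have a small TEE. Identification needs the converse. In \cite{KLL} the converse is supported by experiments and by a Fourier calculation for linear equations, while the recovery theorem there concerns the regression step.

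Sparse regression for differential equations was developed in \cite{BPK,Rudy,Schaeffer}, and weak formulations in \cite{MB,TLKK}. In \cite{Robust}, He et al.\ introduced a multi-shooting version of TEE. Later developments are reviewed in \cite{Review}, and evaluation criteria, including rollout errors, in \cite{Math}. In \cite{HSHKM}, He et al.\ proved asymptotic support recovery for $L^1$-regularized regression. In \cite{HZZ}, He, Zhao and Zhong studied when one solution determines its equation, and in \cite{BHOT}, Boull\'e et al.\ proved a zero--one law for identification from one experiment. These results concern the residual of a candidate on the data. TEE instead measures the distance to a solution of the candidate. Nothing is known in advance about the derivatives of that solution, and even the ten-term dictionary of \cite{KLL} contains fully nonlinear forward--backward equations.

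There are related results in analysis. If $\cF$ is monotone in $u_{xx}$, uniform limits of solutions are viscosity solutions \cite{CIL}. The small perturbation theorems of Savin \cite{Savin} and Wang \cite{Wang} improve uniform closeness to closeness of derivatives, and they also assume monotonicity. In the opposite direction, Rubel \cite{Rubel} found an implicit ordinary differential equation whose solutions approximate every continuous function. Buck \cite{Buck} gave a PDE version, and Boshernitzan \cite{Bosh} obtained analytic solutions. Rubel's solutions are not determined by their initial data. Bournez and Pouly \cite{BP} achieved uniqueness with a polynomial system of ordinary differential equations, whose dimension they estimate at more than three hundred.

In this paper, we show that the converse holds at order two and can fail for all data at order three. We work with scalar equations in one space dimension, and replace numerical solutions by exact smooth ones. The contributions are:
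\begin{enumerate}
\item a local estimate for second-order equations that needs no monotonicity, only nondegeneracy at the data and growth in one direction of $u_{xx}$ (Theorem \ref{T:local});
\item recovery by maximum-norm TEE, under a rank condition on the data, for polynomial dictionaries of order two with constant or varying coefficients, and a linear error bound on compact sets of second-order quadratic candidates with constant coefficients (Theorem \ref{T:recovery});
\item a two-term equation of order three on the line whose solutions are determined by their initial data and, on any finite time interval, uniformly approximate every continuous function vanishing at infinity (Theorem \ref{T:line});
\item large families of third-order equations that fit all smooth data on a bounded rectangle, from the exact initial data, when boundary values are not prescribed (Theorem \ref{T:rect}).
\end{enumerate}
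It follows that three is the least order of a polynomial evolution equation with uniformly dense solutions (Corollary \ref{C:order}). We know of no earlier example with the properties in item 3.

Section \ref{S:second} gives the set-up and the recovery theory at order two. Section \ref{S:waves} shows how small waves simulate a forcing term at order three, and Section \ref{S:universal} uses them to construct equations that fit all data. Section \ref{S:end} contains concluding remarks. The proof of Theorem \ref{T:local} is in the Appendix.

\section{Time Evolution Error (TEE) for second-order equations}\label{S:second}

\subsection{Notations}

Fix $T>0$, and let $Q=[0,1]\times[0,T]$ and $\Sigma=\R\times[0,T]$. The closed square with center $P$ and side $2\delta$ is $B_\delta(P)$. We write $\jx=(1+x^2)^{1/2}$ and $z_+=\max(z,0)$. The letters $p$ and $r$ stand for the first and second space derivatives, and $\cF[v]=\cF(x,t,v,v_x,v_{xx},\dots)$. Convergence in distributions is denoted by $\rightharpoonup$. The positive constants $C$ and $c$ may change from line to line.

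\subsection{The set-up of the problem}

The data are a function $u\in C^\infty(Q)$. For a candidate $\cF$, let $\cS(\cF)$ be the set of all $v\in C^\infty(Q)$ with $v_t=\cF[v]$, and define
\begin{equation}\label{E:tee}
\TEE_q(\cF)=\inf_{v\in\cS(\cF)}\|v-u\|_{L^q(Q)},\qquad 1\le q\le\infty,
\end{equation}
with $\inf\emptyset=\infty$. No initial or boundary condition is imposed on $v$. A lower bound for \eqref{E:tee} therefore holds however these conditions are estimated from noisy samples.

In this section the dictionary consists of all monomials in $(u,u_x,u_{xx})$ of degree at most $D$. Let $F[j]$ be the $j$th monomial evaluated on the data, and let $\cF_\ba$ be the combination with coefficients $\ba=(a_j)$. The coefficients range either over constants or over $C^\infty([0,1])$. For $D=2$ this is the ten-term model of \cite{KLL},
\begin{equation}\label{E:ten}
\cF_\ba=a_1+a_2u+a_3u^2+a_4p+a_5p^2+a_6up+a_7r+a_8r^2+a_9ur+a_{10}pr .
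\end{equation}

We say that the data satisfy the \emph{rank condition} if, whenever $\sum_jc_jF[j]=0$ on a nonempty open subset of $Q$ with coefficients $c_j$ of the chosen kind, all $c_j$ vanish on that subset. For analytic data and constant coefficients, this says that the features are linearly independent on $Q$, which is necessary for identification by any method.

Some condition on the data is needed even to conclude that $u$ solves the candidate equation. The functions $\eps\sin(x/\eps)$ solve $v_t=1-v_x^2+vv_{xx}$, but their uniform limit $0$ does not.

\subsection{Recovery theory of TEE}

Let $\cF(x,t,u,p,r)$ be smooth. If $v\in\cS(\cF)$, then $w=v-u$ solves $w_t=G[w]$, where
\[
G(x,t,w,p,r)=\cF(x,t,u+w,u_x+p,u_{xx}+r)-u_t .
\]
The main step is the following estimate, proved in Appendix \ref{A:flat}.

\begin{theorem}\label{T:local}
Let $0<\delta\le1\le M$, $B_\delta(P)\subset Q$ and $\Omega=B_\delta(P)\times[-\delta,\delta]^2$. Suppose that
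\begin{enumerate}
\item[(A1)] $\|G\|_{C^4}\le M$ and $|G_r|\ge1/M$ on $\Omega\times[-\delta,\delta]$;
\item[(A2)] one of the functions $G$, $-G$ is at most $M-|r|/M$ on one of the sets $\Omega\times[0,\infty)$, $\Omega\times(-\infty,0]$.
\end{enumerate}
There are $\delta',\eps_0,C>0$, depending only on $\delta$ and $M$, such that every $v\in\cS(\cF)$ with $\|v-u\|_{L^\infty(Q)}\le\eps_0$ satisfies
\begin{equation}\label{E:local}
\Big|\iint(u_t-\cF[u])\,\varphi\,dx\,dt\Big|\le C\|\varphi\|_{C^2}\|v-u\|_{L^1(Q)}
\end{equation}
for all smooth $\varphi$ supported in the interior of $B_{\delta'}(P)$.
\end{theorem}

The equation may change type any number of times as $r$ varies. Nothing is assumed about it for $|p|>\delta$, and no bound is assumed on any derivative of $v$.

\begin{theorem}\label{T:recovery}
Suppose the data solve $u_t=\cF_{\ba^*}[u]$ and satisfy the rank condition.
\begin{enumerate}
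\item[1)] For every degree $D$, with constant or varying coefficients, $\TEE_\infty(\cF_\ba)=0$ if and only if $\ba=\ba^*$.
\item[2)] Consider \eqref{E:ten} with constant coefficients. Let $\mathcal K\subset\R^{10}$ be a compact set on which $(a_7,a_8,a_9,a_{10})\neq0$. There are $\eps_0,C>0$, depending on $u$ and $\mathcal K$, such that
\[
|\ba-\ba^*|\le C\|v-u\|_{L^1(Q)}
\]
whenever $\ba\in\mathcal K$, $v\in\cS(\cF_\ba)$ and $\|v-u\|_{L^\infty(Q)}\le\eps_0$. In particular, $|\ba-\ba^*|\le C\,\TEE_\infty(\cF_\ba)$ on $\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) If $\ba=\ba^*$, take $v=u$. Conversely, let $\cF=\cF_\ba$ and let $v_n\in\cS(\cF)$ converge uniformly to $u$. We show that every open rectangle $O\subset Q$ contains a point where $u_t=\cF[u]$.

Suppose first that $\cF$ does not depend on $r$ over $O$, and let $P\in O$. The function $v_n-u-|\cdot-P|^2$ attains its maximum at points $P_n\to P$. There the space-time gradient of $v_n-u$ is $2(P_n-P)\to0$. Evaluating the equation at $P_n$ gives $u_t=\cF[u]$ at $P$.

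Otherwise $\cF=\sum_{j\le m}A_j(x,u,p)r^j$ over $O$, with $m\ge1$ and $A_m\not\equiv0$. Both $A_m$ and $\cF_r$ are combinations of dictionary terms. By the rank condition, $A_m[u]\ne0$ on some open subset of $O$, and $\cF_r[u]\ne0$ at some point $P$ of this subset. For small $\delta$ and large $M$, the first fact gives (A2) and the second gives (A1). By \eqref{E:local}, $u_t=\cF[u]$ near $P$.

By continuity $\cF_\ba[u]=u_t=\cF_{\ba^*}[u]$ on $Q$, and the rank condition gives $\ba=\ba^*$.

2) By compactness it suffices to treat $\ba$ near a fixed $\ba^0\in\mathcal K$. The rank condition gives an interior point $P$ at which
\[
a_7^0+2a_8^0u_{xx}+a_9^0u+a_{10}^0u_x\ne0 .
\]
Hence (A1) holds with the same $\delta$ and $M$ for all $\ba$ near $\ba^0$. Write $G=G_0+G_1r+a_8r^2$. On $\Omega$ we have $|G_0|\le M$ and $|G_1|\ge1/M$, and $G_1$ has a fixed sign. On a half-line where $a_8G_1r\ge0$, the last two terms of $G$ do not cancel. So (A2) holds with the same $M$, however small $a_8$ is.

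The ten features are independent on $B_{\delta'}(P)$. Choose test functions there with $\iint F[j]\varphi_i=\delta_{ij}$. For $\varphi=\varphi_i$, the left side of \eqref{E:local} is $|a_i^*-a_i|$. The last assertion follows after enlarging $C$, since $\mathcal K$ is bounded.
\end{proof}

Theorem \ref{T:recovery} turns TEE into an a posteriori error bound. Suppose denoised data lie within $\eta$ of $u$ in the maximum norm, and a solution of a candidate in $\mathcal K$ lies within $\eta'$ of the denoised data. Then $|\ba-\ba^*|\le C(\eta+\eta')$. No incoherence condition is used, and the noise is not divided by $\Delta t$ or $\Delta x^2$.

\section{Noisy data, hidden waves and third-order equations}\label{S:waves}

We now consider
\begin{equation}\label{E:third}
v_t=v_{xxx}+f(x,t,v,v_x)\quad\text{on }\Sigma .
\end{equation}
The wave $k^{-1}\sin(kx-k^3t)$ solves the linear part. For large $k$ it lies below any noise level, but its slope is of order one and acts on $f$. We show that resonant sums of such waves can simulate an arbitrary forcing term.

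That oscillations leave a mean effect is familiar from nonlinear geometric optics \cite{JMR}, convex integration \cite{DS} and gravitational backreaction \cite{HL}. We also borrow the use of intermittency to separate moments of different orders \cite{BV}, and the local smoothing effect of dispersion \cite{Kato}.

\subsection{Stability under oscillating coefficients}

The solution operator $S(t)$ of $v_t=v_{xxx}$ is convolution with $K_t(x)=(3t)^{-1/3}\mathrm{Ai}(-(3t)^{-1/3}x)$. The classical bounds $|\mathrm{Ai}(x)|\le C\jx^{-1/4}$ and $|\mathrm{Ai}'(x)|\le C\jx^{1/4}$ give
\begin{equation}\label{E:kernel}
|K_t(x)|\le Ct^{-1/3}\jx^{-1/4},\qquad|\partial_xK_t(x)|\le Ct^{-3/4}\jx^{1/4},\qquad0<t\le T .
\end{equation}
Set $\alpha=\frac14-\frac1{100}$ and $\alpha'=\frac14+\frac1{100}$, so that $11\alpha-5\alpha'>\frac43$. Define
\[
\|\phi\|_X=\sup_x\big(\jx^{\alpha}|\phi|+\jx^{-\alpha'}|\phi'|\big),\qquad\|\phi\|_Y=\|\jx^{4/3}\phi\|_{L^\infty}.
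\]
Let $\cX$ be the Banach space of functions $w$ on $\Sigma$ with $w,w_x$ continuous and $\sup_t\|w(t)\|_X<\infty$. Let $\cY$ be the space of $g$ with $\jx^{4/3}g\in L^\infty(\Sigma)$, and put $\cD g(t)=\int_0^tS(t-s)g(s)\,ds$. We have $\langle x-y\rangle^{\pm1/4}\le C\jx^{\pm1/4}\langle y\rangle^{1/4}$, and $\langle y\rangle^{1/4-4/3}$ is integrable. Therefore
\begin{equation}\label{E:duhamel}
\jx^{1/4}|\cD g|+\jx^{-1/4}|\partial_x\cD g|\le C\int_0^t(t-s)^{-3/4}\|g(s)\|_Y\,ds .
\end{equation}

We call a polynomial $f=\sum c_{ij}(x,t)u^ip^j$ with measurable coefficients \emph{admissible} if
\begin{equation}\label{E:adm}
|c_{ij}(x,t)|\le C\jx^{i\alpha-j\alpha'-4/3}.
\end{equation}
Then $w\mapsto f[w]$ is bounded and Lipschitz from bounded subsets of $X$ to $Y$, uniformly in $t$. We call $f$ a \emph{model nonlinearity} if $f=u^{11}p^5$, or if all $c_{ij}$ are smooth on $\Sigma$ with compact support. Model nonlinearities are admissible. A \emph{solution for $f$} is a function $v\in\cX$ such that $v=S(t)v_0+\cD f[v]$ with $v_0\in C_c^\infty(\R)$.

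\begin{lemma}\label{L:stable}
\begin{enumerate}
\item[1)] Let $f_n$ and $f$ be admissible, with a common bound on their degrees and a common constant in \eqref{E:adm}. Suppose the coefficients of $f_n$ converge to those of $f$ in distributions. If $U$ is a solution for $f$, then for large $n$ there are solutions $U_n$ for $f_n$ with the same initial data, and $U_n\to U$ in $\cX$.
\item[2)] Every solution for a model nonlinearity is smooth on $\Sigma$ and lies in $C([0,T];H^k(\R))$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) For $j=0,1$, the function $(y,s)\mapsto\partial_x^jK_{t-s}(x-y)\langle y\rangle^{-4/3}\mathbf 1_{s<t}$ depends continuously on $(x,t)$ as an element of $L^1(\Sigma)$, by \eqref{E:kernel}. Thus $\cD$ maps $\cY$ to $\cX$. It also follows that, if $g_n$ is bounded in $\cY$ and $g_n\rightharpoonup0$, then $\cD g_n$ and $\partial_x\cD g_n$ tend to zero locally uniformly. Since $\alpha<\frac14<\alpha'$, \eqref{E:duhamel} controls the tails, and $\cD g_n\to0$ in $\cX$. In particular $e_n=\cD(f_n[U]-f[U])\to0$ in $\cX$.

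The difference $w=U_n-U$ has to solve
\[
w=e_n+\cD\big(f_n[U+w]-f_n[U]\big).
\]
Use the norm $\|w\|_\lambda=\sup_te^{-\lambda t}\|w(t)\|_X$. The ball $\|w\|_\lambda\le e^{-\lambda T}$ lies in the unit ball of $\cX$. By \eqref{E:duhamel}, the right side has Lipschitz constant $C\lambda^{-1/4}$ on it, with $C$ independent of $n$ and $\lambda$. Fix $\lambda$ so that this constant is at most $\frac12$. For large $n$ the ball is mapped into itself, and the fixed point satisfies $\|w\|_\lambda\le2\|e_n\|_\lambda$.

2) Suppose $\partial_x^jv\in\cX$ for $j<k$, which holds for $k=1$. Then $z=\partial_x^{k-1}v$ solves the integral equation with source $g=\partial_x^{k-1}f[v]\in\cY$. Let $\Delta_\eta$ be the difference quotient in $x$ with step $\eta\in(0,1]$. By the product rule,
\[
\|\Delta_\eta g(t)\|_Y\le C\big(1+\|\Delta_\eta z(t)\|_X\big).
\]
Indeed, for $u^{11}p^5$ each term has eleven factors bounded with the weight $\jx^{-\alpha}$ and five with the weight $\jx^{\alpha'}$, and $\Delta_\eta$ falls on one of them. In the other case the coefficients have compact support.

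By \eqref{E:duhamel} and the norm $\|\cdot\|_\lambda$, the functions $\Delta_\eta z$ are bounded in $\cX$ uniformly in $\eta$. Hence $\partial_xg\in\cY$, and the integral equation gives $\partial_x^kv\in\cX$. By induction, all $x$-derivatives of $f[v]$ lie in $\cY\subset L^\infty(0,T;L^2)$. So $v\in C([0,T];H^k)$ for all $k$, and the equation gives smoothness in $t$.
\end{proof}

\subsection{Hidden waves}

A \emph{hidden wave} with moments $\mu_1,\dots,\mu_m$ is a sequence of real functions $h_n=S(t)h_n(\cdot,0)$ such that
\begin{itemize}
\item $h_n(\cdot,0)\in C_c^\infty(\R)$ vanishes on $[0,1]$, and $\sup_\Sigma\jx^{1/4}|h_n|\to0$;
\item $\partial_xh_n$ is uniformly bounded, and $(\partial_xh_n)^j\rightharpoonup\mu_j$ for $1\le j\le m$.
\end{itemize}

\begin{lemma}\label{L:average}
Let $f$ be a model nonlinearity of degree $m$ in $p$, and let $h_n$ be a hidden wave. If $U$ is a solution for
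\[
\bar f=f+\sum_{j=1}^m\frac{\mu_j}{j!}\,\partial_p^jf,
\]
then for large $n$ there are smooth solutions $v_n$ for $f$, with initial data $U(\cdot,0)+h_n(\cdot,0)$, such that $v_n-h_n\to U$ in $\cX$.
\end{lemma}

\begin{proof}
Let $f_n(x,t,u,p)=f(x,t,u+h_n,p+\partial_xh_n)$. Since $h_n$ is bounded in $\cX$, the $f_n$ are admissible with a common constant. Their coefficients converge to those of $\bar f$. Apply Lemma \ref{L:stable} and set $v_n=U_n+h_n$.
\end{proof}

\begin{lemma}\label{L:waves}
\begin{enumerate}
\item[1)] For each $A\ge0$ there is a hidden wave with moments $\mu_j=\frac1{2\pi}\int_0^{2\pi}(A\cos\theta)^j\,d\theta$.
\item[2)] Let $m\ge4$, $1\le q<m$, $\eta>0$ and $g=\sum_{l=1}^{L}\gamma_l\cos(\xi_lx-\tau_lt+\varphi_l)$ with $\gamma_l,\xi_l\ge0$. There is a hidden wave such that
\[
|\mu_j|\le\eta\ \ (1\le j<m),\qquad\mu_m=g+\nu,\qquad\limsup_n\|\partial_xh_n\|_{L^q(Q)}\le\eta,
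\]
where $\nu$ is a constant, and $\nu=0$ if $m$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: localizing a plane wave.} For $\psi\in C_c^\infty(\R)$ and $\lambda\ge1$, the free evolution of $\psi(x/\lambda)e^{ikx}$ is $e^{i(kx-k^3t)}E(x,t)$, where
\begin{equation}\label{E:envelope}
E=\frac1{2\pi}\int\widehat\psi(\xi)\exp\Big(i\xi\frac{x-3k^2t}{\lambda}-it\frac{3k\xi^2}{\lambda^2}-it\frac{\xi^3}{\lambda^3}\Big)d\xi .
\end{equation}
Thus $|E|\le C$, and one integration by parts gives $|x-3k^2t|\,|E|\le C(\lambda+|k|)$. Together these imply $\jx^{1/4}|E|\le C(\lambda+k^2)^{1/4}$. Fix $(x,t)$ with $t>0$ and let $|k|\to\infty$. Then $E\to\psi(0)$ if $\lambda=|k|^3$, and $E\to0$ if $\lambda=1$.

Take $\psi=1$ on $[-1,1]$, and set
\[
h^{(k)}=(ik)^{-1}S(t)\big[(\psi(x/|k|^3)-\psi(x))e^{ikx}\big].
\]
Its initial value vanishes on $[0,1]$, and $\jx^{1/4}|h^{(k)}|\le C|k|^{-1/4}$. The difference $\partial_xh^{(k)}-e^{i(kx-k^3t)}$ is bounded and tends to zero pointwise for $t>0$.

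Now let $H_n$ be a real sum of a fixed number of terms $ce^{i(kx-k^3t)}$, with fixed coefficients $c$ and with $|k|\to\infty$ as $n\to\infty$. Put $h_n=\mathrm{Re}\sum c\,h^{(k)}$. Then $\partial_xh_n-H_n\to0$ boundedly and almost everywhere. It therefore suffices to find such $H_n$ with the required moments and $L^q$ bound. For 1), take $H_n=A\cos(nx-n^3t)$.

\emph{Step 2: resonant frequencies.} Fix $n\ge2$. For each $l$ we choose real numbers $k_{l,1},\dots,k_{l,m}$, of modulus at least $n$, such that
\begin{equation}\label{E:resonance}
\sum_jk_{l,j}=\xi_l+n^{-1}-n^{-2},\qquad\sum_jk_{l,j}^3=\tau_l .
\end{equation}
Let $\theta_{l,j}=k_{l,j}x-k_{l,j}^3t$, with $\varphi_l$ added when $j=2$. Along the way we build a list of phases, starting with $\theta_0=nt$, in which each time frequency is at least $n$ times the preceding one in modulus.

Treat $l=1,\dots,L$ in turn, and drop the index $l$. If $m\ge5$, choose negative $k_5,\dots,k_m$ so large in modulus that $\theta_5,\dots,\theta_m$ can be appended to the list. Put
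\[
d=\xi+n^{-1}-\sum_{j\ge5}k_j\ge n^{-1},\qquad c=n^{-2},\qquad k_3=N,\qquad k_4=d-N,\qquad k_2=-k_1-c .
\]
The first equation in \eqref{E:resonance} holds. The second reads
\[
3ck_1^2+3c^2k_1+c^3=\sum_{j\ge3}k_j^3-\tau .
\]
As $N\to\infty$ we have $k_3^3+k_4^3\sim3dN^2$, so there is a root $k_1\sim N\sqrt{d/c}$. The time frequencies of $\theta_3+\theta_4$, $\theta_3$ and $\theta_1$ then have moduli asymptotic to $3dN^2$, $N^3$ and $(d/c)^{3/2}N^3$. Since $d/c\ge n$, these three phases can be appended to the list when $N$ is large.

By \eqref{E:resonance}, $\Theta_l=\sum_j\theta_{l,j}$ converges locally uniformly to $\xi_lx-\tau_lt+\varphi_l$ as $n\to\infty$. For fixed integers $e_0$ and $e_{l,j}$, the phase
\begin{equation}\label{E:phase}
e_0\theta_0+\sum_{l,j}e_{l,j}\theta_{l,j}
\end{equation}
equals $\sum_le_{l,2}\Theta_l$ plus a fixed integer combination of the listed phases. That combination is trivial exactly when $e_0=0$ and $e_{l,j}=e_{l,2}$ for all $l,j$. In every other case the time frequency of \eqref{E:phase} tends to infinity in modulus, and its complex exponential tends to zero in distributions.

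\emph{Step 3: the moments.} Let a bar denote the mean over a period. Let $\beta(\theta)$ be the positive multiple of $(1+\cos\theta)^K$ with $\overline{\beta^m}=1$. Laplace's method gives $\overline{\beta^s}=O(K^{-(1-s/m)/2})$ for $1\le s<m$ as $K\to\infty$. Define
\[
H_n=\beta(\theta_0)\sum_{l=1}^Lb_l\sum_{j=1}^m\cos\theta_{l,j},\qquad\text{where }b_l\ge0\text{ and }m!\,2^{1-m}b_l^m=\gamma_l .
\]
For an integer $1\le s\le m$, expand $H_n^s$ into exponentials with phases \eqref{E:phase}. In each term $\sum|e_{l,j}|\le s$, so only two kinds of terms survive in the limit.

The terms with $e_0=0$ and all $e_{l,j}=0$ sum to a constant $\overline{\beta^s}\nu_s$. Here $\nu_s$ does not depend on $K$, and it vanishes for odd $s$. The other surviving terms occur only for $s=m$, and have $e_{l,1}=\dots=e_{l,m}=\pm1$ for a single $l$. They sum to $\sum_l\gamma_l\cos\Theta_l$, which tends to $g$. Moreover,
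\[
\limsup_n\|H_n\|_{L^q(Q)}^q\le T\Big(m\sum_lb_l\Big)^q\,\overline{\beta^q}.
\]
A large fixed $K$ gives all the required bounds, with $\nu=\nu_m$.

Finally, each exponential in $H_n$ is a fixed multiple of $e^{i(kx-k^3t+e_0nt)}$ with $|k|\ge n$ and $|e_0|\le K$. Replace it by $e^{i(\kappa x-\kappa^3t)}$, where $\kappa^3=k^3-e_0n$. Since $\kappa-k=O(1/n)$, no limit changes, and Step 1 applies.
\end{proof}

\subsection{Simulating a forcing term}

\begin{proposition}\label{P:forcing}
Let $f$ be a model nonlinearity of degree $m\ge4$ in $p$, with leading term $\ell(x,t,u)p^m$. Let $g$ be continuous on $\Sigma$ with $|g|\le C\jx^{5\alpha'}$, and let $U$ be a solution for $f+g\ell$. Let $\eps>0$ and $1\le q<m$. There are a constant $\nu$, equal to zero if $m$ is odd, and a smooth solution $v$ for $f-\nu\ell$, such that $v(\cdot,0)=U(\cdot,0)$ on $[0,1]$ and
\[
\|v-U\|_{L^\infty(\Sigma)}+\|v_x-U_x\|_{L^q(Q)}<\eps .
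\]
\end{proposition}

\begin{proof}
There are real trigonometric polynomials $g_N\to g$ locally uniformly with $|g_N|\le C\jx^{5\alpha'}$. To obtain them, cut $g$ off in $N/2\le|x|\le N$, extend it $2N$-periodically in $x$ and evenly $2T$-periodically in $t$, and approximate uniformly within $1/N$.

Apply Lemma \ref{L:waves} to $g_N$ with $\eta=1/N$, obtaining moments $\mu_{j,N}$ and a constant $\nu_N$. The polynomial $f-\nu_N\ell$ is again a model nonlinearity, because $\nu_N=0$ when $f=u^{11}p^5$. Its average in the sense of Lemma \ref{L:average} is
\[
\bar f_N=f+\sum_{j=1}^{m-1}\frac{\mu_{j,N}}{j!}\partial_p^jf+g_N\ell .
\]
These polynomials are admissible with a common constant, since $5\alpha'<11\alpha-\frac43$, and they converge to $f+g\ell$. By Lemma \ref{L:stable} they have solutions $U_N\to U$ in $\cX$ with initial data $U(\cdot,0)$. Fix a large $N$, apply Lemma \ref{L:average} to $U_N$, and take $v=v_n$ with $n$ large.
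\end{proof}

\section{Equations that fit all data}\label{S:universal}

\subsection{A universal equation on the line}

\begin{theorem}\label{T:line}
Let $u$ be a continuous function on $\R\times[0,T]$ that vanishes at infinity, and let $\eps>0$. There is $v_0\in C_c^\infty(\R)$ such that the Cauchy problem
\begin{equation}\label{E:universal}
v_t=v_{xxx}+v^{11}v_x^5,\qquad v(\cdot,0)=v_0,
\end{equation}
has a unique solution in $\bigcap_kC([0,T];H^k(\R))$, and this solution satisfies $|v-u|<\eps$ on $\R\times[0,T]$.
\end{theorem}

There are no boundary values and no coefficients to adjust. The whole trajectory is encoded in a perturbation of $u(\cdot,0)$ that is smaller than $\eps$. The factor $v^{11}$ lets the hidden waves travel freely far from the data. It also switches off the forcing where the solution vanishes, and the proof deals with this.

\begin{proof}
\emph{Step 1: a target with nondegenerate zeros.} Choose a smooth, compactly supported $V_0$ on $\Sigma$ with $|V_0-u|<\eps/4$. Choose compact intervals $I'\subset\operatorname{int}I$ such that $V_0$ is supported in $I'\times[0,T]$. Let $\zeta\in C_c^\infty(\operatorname{int}I)$ equal $1$ near $I'$. By \eqref{E:envelope} with $k=0$ and large $\lambda$, there is a free solution $\phi$ with $C_c^\infty$ initial data that is positive on $I\times[0,T]$. Scale it so that $|\phi|<\eps/8$, and set
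\[
V=V_0+\phi+\zeta(x)(c_0+c_1x+c_2x^2+c_3t).
\]
For small $c\in\R^4$ we have $|V-u|<\eps/2$, and all zeros of $V$ in $I\times[0,T]$ lie in $I'\times[0,T]$. At a given point of the latter set, each of the conditions $V=V_x=V_{xx}=0$ and $V=V_x=V_t=0$ confines $c$ to a line. These lines form smooth two-parameter families, so their union has measure zero in $\R^4$. Fix a small $c$ outside this union.

We claim that there are finitely many times $t_i$ such that, for all $\eta>0$,
\begin{equation}\label{E:sublevel}
\big|\{x\in I:|V(x,t)|<\eta\}\big|\le C\eta\Lambda(t),\qquad\Lambda(t)=1+\sum_i|t-t_i|^{-1/2}.
\end{equation}
Near a zero with $V_x\ne0$ the measure is $O(\eta)$. Near a zero $(x_i,t_i)$ with $V_x=0$, the Morse lemma with a parameter gives $V=\pm(y^2-b(t))$. Here $y$ is a smooth spatial coordinate depending on $t$, $b(t_i)=0$ and $b'(t_i)\neq0$. The set $\{y:|y^2-b|<\eta\}$ has measure at most $C\eta|b|^{-1/2}$. Finitely many such neighborhoods cover the zeros, and $|V|$ is bounded below on the rest of $I\times[0,T]$. This proves \eqref{E:sublevel}.

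\emph{Step 2: removing the forcing near the zeros.} The residual $\cR=V_t-V_{xxx}$ is supported in $I\times[0,T]$. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ near the origin and to $1$ outside $(-1,1)$. For $\eta>0$, consider
\[
U=S(t)V(\cdot,0)+\cD\big(\cR\,\vartheta(U/\eta)\big).
\]
The nonlinearity is globally Lipschitz and compactly supported in $x$. So a contraction in the norm $\|\cdot\|_\lambda$ gives a solution $U\in\cX$.

Put $e(t)=\eta+\|U(t)-V(t)\|_{L^\infty}$. The source of $U-V$ is $\cR(\vartheta(U/\eta)-1)$. It vanishes unless $|U|<\eta$, and in that case $|V|<e(t)$. By \eqref{E:kernel} and \eqref{E:sublevel},
\[
e(t)\le\eta+C\int_0^t(t-s)^{-1/3}\Lambda(s)e(s)\,ds ,
\]
with $C$ independent of $\eta$. H\"older's inequality with exponents $\frac83,\frac{16}9,16$ gives $e(t)^{16}\le C\eta^{16}+C\int_0^te^{16}$. By Gr\"onwall's inequality $e\le C\eta$. Fix $\eta$ so that $|U-V|<\eps/4$.

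\emph{Step 3: conclusion.} The function
\[
g=\cR\,\vartheta(U/\eta)\,U^{-11}-U_x^5
\]
is continuous, where the first term is read as $0$ if $U=0$. It satisfies $|g|\le C\jx^{5\alpha'}$, and $U$ is a solution for $u^{11}p^5+gu^{11}$. Proposition \ref{P:forcing} with $m=5$ gives a solution $v$ of \eqref{E:universal} with $|v-U|<\eps/4$. Its regularity follows from Lemma \ref{L:stable}.

The difference of two solutions in the stated class solves $w_t=w_{xxx}+b_1w_x+b_0w$ with $b_0$, $b_1$ and $\partial_xb_1$ bounded. Hence $\frac d{dt}\|w\|_{L^2}^2\le C\|w\|_{L^2}^2$, which gives uniqueness.
\end{proof}

\subsection{Data on a bounded interval}

On a bounded interval the waves can enter from outside, and the phenomenon occurs for many equations. In the next theorem all polynomials have constant coefficients.

\begin{theorem}\label{T:rect}
Let $u\in C^\infty(Q)$ be arbitrary.
\begin{enumerate}
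\item[1)] Let $f(u,p)$ be a polynomial of odd degree $m\ge5$ in $p$, whose leading coefficient is a nonzero constant. Then the candidate $v_t=v_{xxx}+f(v,v_x)$ has $\TEE_\infty=0$.
\item[2)] Let $f$ be a polynomial in one variable of degree $m\ge4$. The candidate $v_t=v_{xxx}+(f(v))_x$ has $\TEE_q=0$ for $1\le q<m$. For $q\ge m$, it has $\TEE_q=0$ only if $u$ solves it.
\item[3)] Suppose $u_t=u_{xxx}+f^*(u,u_x)$, where the polynomial $f^*$ has degree at least two in $p$. There are pairwise distinct polynomials $f_A$, $A\ge0$, in the span of $f^*,\partial_p^2f^*,\partial_p^4f^*,\dots$, such that each candidate $v_t=v_{xxx}+f_A(v,v_x)$ has $\TEE_\infty=0$.
\end{enumerate}
Wherever a TEE is asserted to vanish, the approximating solutions can be chosen with $v(\cdot,0)=u(\cdot,0)$.
\end{theorem}

\begin{proof}
Let $\omega\in C_c^\infty(\R)$ equal $1$ on $[0,1]$.

1) Extend $u$ to a smooth, compactly supported function $U$ on $\Sigma$. Put
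\[
\cR=U_t-U_{xxx}-\omega f[U],\qquad\tilde f=\omega f+(1-\omega)\cR .
\]
Then $\tilde f$ is a model nonlinearity that equals $f$ over $Q$. Its leading coefficient is $\ell=a\omega$ for a constant $a\neq0$, and $U$ is a solution for $\tilde f+(\cR/a)\ell$. Apply Proposition \ref{P:forcing} and restrict to $Q$.

2) Repeat the construction with the nonlinearity $f(p)$, and with $U$ extending $\int_0^xu(y,t)\,dy$. For $q<m$, Proposition \ref{P:forcing} gives a smooth function $z$ such that $z_t=z_{xxx}+f(z_x)-\nu a$ on $Q$ and $\|z_x-u\|_{L^q(Q)}<\eps$. Differentiation removes the constant, so $v=z_x$ is the required solution. If $q\ge m$ and $v_n\to u$ in $L^q(Q)$, then $f(v_n)\to f(u)$ in $L^1(Q)$, and the equation passes to the limit in distributions.

3) The operator
\[
\mathcal M_Af(u,p)=\frac1{2\pi}\int_0^{2\pi}f(u,p+A\cos\theta)\,d\theta=f+\frac{A^2}4\partial_p^2f+\cdots
\]
is the identity plus a nilpotent operator on the stated span. Let $f_A=\mathcal M_A^{-1}f^*=f^*-\frac{A^2}4\partial_p^2f^*+\cdots$. If $f^*$ has degree $m$ in $p$, the coefficient of $p^{m-2}$ in $f_A$ determines $A$.

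With $U$ as in 1), the function $\cR=U_t-U_{xxx}-\omega f^*[U]$ vanishes on $Q$. For the hidden wave in part 1) of Lemma \ref{L:waves}, the average of $\omega f_A+\cR$ is $\omega f^*+\cR$, for which $U$ is a solution. Lemma \ref{L:average} completes the proof.
\end{proof}

Rescaling time and reflecting space allow any nonzero coefficient of $v_{xxx}$. By part 1), almost every equation spanned by $u_{xxx}$ and the monomials of degree at most five in $(u,u_x)$ fits all smooth data. Part 2) covers the quartic KdV equation $u_t+u_{xxx}+u^3u_x=0$, both in the $L^1$ norm used in \cite{KLL} and in least squares. For this candidate, a loss that adds an $L^2(Q)$ data misfit to a norm of the PDE residual has infimum zero over smooth functions, whatever the data.

The degree condition in part 3) cannot be dropped. If $f$ is affine in $p$, then $f(v,v_x)=f_0(v)+(f_1(v))_x$, and the equation passes to uniform limits in its weak form.

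\begin{corollary}\label{C:order}
The least order of a constant-coefficient polynomial equation $v_t=\cF[v]$ whose smooth solutions are dense in $C(Q)$ is three.
\end{corollary}

\begin{proof}
Theorem \ref{T:line} gives order three. If $\cF$ has order two, choose a smooth $u$ and an interior point at which $u_t\neq\cF[u]$, and at which $\cF_r[u]$ and the leading coefficient in $r$ are nonzero. Theorem \ref{T:local} gives $\TEE_\infty(\cF)>0$. For lower order, use the argument with maximum points in the proof of Theorem \ref{T:recovery}.
\end{proof}

\section{Concluding remarks}\label{S:end}

For polynomial dictionaries of order two and data satisfying the rank condition, only the true equation has smooth solutions that approach the data uniformly. The candidates need not be well posed. At order three, closeness to the data can carry no information about the equation. Validation by time evolution then needs a further ingredient, such as a bound on the derivatives of the evolved solution, or a weak-form dictionary together with a norm that controls its highest power.

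These results concern exact solutions. A scheme on a fixed grid does not resolve the hidden waves, so its frequency cutoff acts as a derivative bound, and we have not analyzed fully discrete schemes. We leave open whether a universal equation exists under periodic boundary conditions, and whether the maximum-norm hypothesis can be removed from the $L^1$ bound in Theorem \ref{T:recovery}.

\appendix
\section{A gradient estimate without monotonicity}\label{A:flat}

The following proposition says that a small solution has a small slope. Its proof compares the graph of the solution with parabolas, as in \cite{Savin,Wang}. In place of a comparison principle we use a localized entropy $(\pm(w_{xx}-R))_+$ of Kruzhkov type \cite{Kruzhkov}. Its dissipation depends on the type of the equation only at the level $w_{xx}=R$.

\begin{proposition}\label{P:flat}
Let $0<\delta\le1\le M$, $s\in\{1,-1\}$ and $w\in C^\infty([-\delta,\delta]^2)$. Suppose that at every point where $|w_x|\le\delta$,
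\begin{enumerate}
\item[(H1)] if $|w_{xx}|\le\delta$, then $w_t\le M$ and $w_{xxx}w_{xt}\ge w_{xxx}^2/M-M$;
\item[(H2)] if $s\,w_{xx}\ge0$, then $w_t\le M-|w_{xx}|/M$.
\end{enumerate}
There are $\eps_0,C>0$, depending only on $\delta$ and $M$, such that $\sup|w|\le\eps\le\eps_0$ implies $|w_x(0,0)|\le C\eps^{1/4}$.
\end{proposition}

\begin{proof}
Write $p=w_x$ and $r=w_{xx}$. All constants depend only on $\delta$ and $M$, and $\eps>0$ is small. By the mean value theorem, at each time,
\begin{equation}\label{E:mvt}
\text{every interval of length $\sqrt\eps$ contains a point where }|p|\le2\sqrt\eps .
\end{equation}

\emph{Step 1: an entropy inequality.} Let $(d,J)$ be either $(\delta,[\delta/4,\delta/2])$ or $(\delta/10,[\delta/2,\delta])$. Put $\sigma=\delta d^2/256$ and $\kappa=\delta d/32$, and assume $\eps\le\sigma/4$. Choose $\zeta\in C_c^\infty((-d/2,d/2)^2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-d/4,d/4]^2$. For $R\in J$ define
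\[
y=x-\frac pR,\qquad z=w-\frac{p^2}{2R},\qquad\Phi(y,z,t)=\zeta(y,t)^2(z+\sigma)_+^2,\qquad\chi_R(x,t)=\Phi(y,z,t).
\]
The point $(y,z)$ is the vertex of the parabola with second derivative $R$ that is tangent to the graph of $w(\cdot,t)$ at $x$.

On the support of $\chi_R$ we have $p^2\le4R\sigma$, so $|p|/R\le d/4$. Hence $|x|\le3d/4$ and $|p|\le\delta$ there, and (H1) and (H2) apply. In the other direction,
\begin{equation}\label{E:inner}
|x|\le d/8,\quad|t|\le d/4,\quad|p|\le\kappa\qquad\Longrightarrow\qquad\chi_R\ge c\quad\text{and}\quad\Phi_z\ge c,
\end{equation}
because then $|y|\le d/4$ and $z+\sigma\ge\sigma/4$.

Let $\rho=r-R$ and $\Psi=-(\Phi_y+p\Phi_z)/R$. The chain rule gives
\[
\partial_x\chi_R=\Psi\rho,\qquad\partial_t\chi_R=\Phi_t+\Phi_zw_t+\Psi p_t .
\]
Since $\rho_t=\partial_xp_t$, we obtain the identity
\begin{equation}\label{E:identity}
\partial_t(\chi_R\rho)=(\Phi_t+\Phi_zw_t)\rho+\partial_x(\chi_Rp_t).
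\end{equation}
Define the Lipschitz function
\[
N(t)=\int_J\int\chi_R\,(s\rho)_+\,dx\,dR .
\]
Multiply \eqref{E:identity} by $s\mathbf 1_{s\rho>0}$ and integrate in $x$ and $R$. To treat the last term, note that $x\mapsto\int_Js\mathbf 1_{s\rho>0}\chi_Rp_t\,dR$ is Lipschitz with compact support. For either sign $s$, its derivative is almost everywhere
\[
\int_Js\mathbf 1_{s\rho>0}\,\partial_x(\chi_Rp_t)\,dR+\mathbf 1_{r\in J}\,\chi_r\,r_xp_t ,
\]
where $\chi_r$ means $\chi_R$ at $R=r(x,t)$. This derivative has integral zero, so for almost every $t$,
\begin{equation}\label{E:balance}
N'(t)+\int\mathbf 1_{r\in J}\,\chi_r\,r_xp_t\,dx=\int_J\int(\Phi_t+\Phi_zw_t)(s\rho)_+\,dx\,dR .
\end{equation}

On the left, (H1) gives $r_xp_t\ge r_x^2/M-M$. On the right, $s\rho>0$ implies that $sr\ge0$ or $0<r<R$. In both cases $w_t\le M+1-|\rho|/M$ on the support of $\chi_R$. We also have $\Phi_z\ge0$ and $|\Phi_t|+\Phi_z\le C\Phi_z^{1/2}$. The integrand on the right is therefore at most
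\[
C\Phi_z^{1/2}(s\rho)_+-\frac1M\Phi_z(s\rho)_+^2\le C-\frac1{2M}\Phi_z(s\rho)_+^2 .
\]
Using $(s\rho)_+^2\ge\frac12(sr)_+^2-1$ and \eqref{E:inner}, we conclude from \eqref{E:balance} that
\begin{equation}\label{E:entropy}
N'(t)+c\,\Gamma(t)\le C,\qquad\Gamma(t)=\mathbf 1_{|t|\le d/4}\int_{|x|\le d/8}\mathbf 1_{|p|\le\kappa}\big(\mathbf 1_{r\in J}\,r_x^2+(sr)_+^2\big)\,dx .
\end{equation}

\emph{Step 2: a good time shortly before $t=0$.} Take $d=\delta$ and $J=[\delta/4,\delta/2]$. Since $N(\pm\delta)=0$, \eqref{E:entropy} gives $\int\Gamma\,dt\le C$. So there is $t_0\in[-C\eps^{1/4},0]$ with $\Gamma(t_0)\le\eps^{-1/4}$. We work at time $t_0$.

Let $\bar p$ be the truncation of $p$ to $[-\kappa,\kappa]$. If $x_1<x_2\le x_1+\sqrt\eps$ are points of $[-\delta/8,\delta/8]$, the Cauchy--Schwarz inequality gives
\[
s\big(\bar p(x_2)-\bar p(x_1)\big)\le\big(\Gamma(t_0)\sqrt\eps\big)^{1/2}\le\eps^{1/8}.
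\]
Compare a point $x$ with the points supplied by \eqref{E:mvt} on its left and on its right. This gives $|\bar p(x)|\le2\sqrt\eps+\eps^{1/8}$, and hence $|p|<\kappa$, for $|x|\le\delta/9$.

Let $|x|\le\delta/10$ and $h=4\sqrt{\eps/\delta}$. The second difference of $w$ at $x$ with step $h$ is at most $4\eps$, so $r\le\delta/4$ at some point within $h$ of $x$. If $r(x)\ge\delta/2$, then $r$ would cross $J$ within an interval of length $h$. This would give $\Gamma(t_0)\ge(\delta/4)^2/h>\eps^{-1/4}$, a contradiction. Therefore
\begin{equation}\label{E:good}
r(x,t_0)<\delta/2\qquad\text{for }|x|\le\delta/10 .
\end{equation}

\emph{Step 3: from $t_0$ to $0$.} Now take $d=\delta/10$ and $J=[\delta/2,\delta]$, with the corresponding $\kappa$, $\Phi$ and $N$. Put
\[
N_*=0\quad\text{if }s=1,\qquad N_*=\int_JR\,dR\int\Phi(y,0,0)\,dy\quad\text{if }s=-1 .
\]
By \eqref{E:good}, $\rho<0$ for $|x|\le d$ at time $t_0$. If $s=1$, this gives $N(t_0)=0$. If $s=-1$, the map $x\mapsto y$ is increasing with $|\rho|\,dx=R\,dy$, and $z\le\eps$. Then $N(t_0)\le\int_JR\,dR\int\Phi(y,\eps,t_0)\,dy$. In both cases, \eqref{E:entropy} and $|t_0|\le C\eps^{1/4}$ give
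\begin{equation}\label{E:upper}
N(0)\le N_*+C\eps^{1/4}.
\end{equation}

We now work at time $0$. We claim that the set $E=\{x:|p|\le2\sqrt\eps\}$ contributes at least $N_*-C\eps$ to $N(0)$. This is clear if $s=1$. Let $s=-1$, $R\in J$ and $|y_0|\le d/2$, and maximize $w(x,0)-\frac R2(x-y_0)^2$ over $[-\delta,\delta]$. The maximum is at least $-\eps$, so a maximizer satisfies $\frac R2(x-y_0)^2\le2\eps$ and is an interior point. There
\[
y=y_0,\qquad z\ge-\eps,\qquad\rho\le0,\qquad|p|\le2\sqrt\eps .
\]
Since $|\rho|=R|y_x|$, the area formula gives
\[
\int_E\chi_R(-\rho)_+\,dx\ge R\int\Phi(y_0,-\eps,0)\,dy_0 .
\]
Integration over $J$ proves the claim. By \eqref{E:upper}, the complement of $E$ contributes at most $C\eps^{1/4}$ to $N(0)$.

Let $\eta=\min(|p(0,0)|,\kappa)$, and suppose $\eta>4\sqrt\eps$. By \eqref{E:mvt}, applied on both sides of the origin, $p$ crosses one of the intervals $\pm[\eta/2,\eta]$ in both directions within $|x|\le\sqrt\eps$. On the set $Z=\{|x|\le\sqrt\eps,\ \eta/2\le|p|\le\eta\}$ we therefore have
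\[
\int_Z(sr)_+\,dx\ge\frac\eta2,\qquad\text{and so}\qquad\int_Z(s\rho)_+\,dx\ge\frac\eta2-2\sqrt\eps .
\]
The set $Z$ is disjoint from $E$, and $\chi_R\ge c$ on $Z$ by \eqref{E:inner}. Hence $\eta\le C\eps^{1/4}$, which also holds if $\eta\le4\sqrt\eps$. For small $\eps$ this bound is less than $\kappa$, so $\eta=|p(0,0)|$.
\end{proof}

Theorem \ref{T:local} follows from four applications of Proposition \ref{P:flat}.

\begin{proof}[Proof of Theorem \ref{T:local}]
Let $w=v-u$ and $\eps=\|w\|_{L^\infty(Q)}$. Reversing time changes the sign of $G$, so we may assume $G_r\ge1/M$ in (A1). Replacing $w$ by $-w$ replaces $G$ by $-G(x,t,-w,-p,-r)$ and preserves this inequality. So we may also assume that (A2) holds for $G$ itself, on the half-line $sr\ge0$.

Where $|w_x|,|w_{xx}|\le\delta$, we have $|w_t|\le M$ and $w_{xt}=G_rw_{xxx}+O(1)$. Thus (H1) holds with a larger $M$, and (A2) gives (H2). Both hypotheses persist when $\delta$ is decreased. Applying Proposition \ref{P:flat} around each point of $B_{\delta/2}(P)$ gives $|w_x|\le C\eps^{1/4}$ there.

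Let $1\le k\le3$, and suppose $|\partial_x^jw|\le C\eps^{4^{-k}}$ for $j\le k$ on a square around $P$. Put $W=\partial_x^kw$. At a point where $|W_x|\le\delta$, the $x$-derivatives of $w$ up to order $k+1$ are bounded by $\delta$, provided $\eps$ is small. Differentiating the equation gives
\[
W_t=G_rW_{xx}+O(1)
\]
at that point. If also $|W_{xx}|\le\delta$, then $W_{xt}=G_rW_{xxx}+O(1)$. So $W$ satisfies (H1) and (H2), with $s=-1$ and a larger $M$. Proposition \ref{P:flat} gives the same statement for $k+1$ on a smaller square.

We conclude that $|\partial_x^jw|\le\delta$ for $j\le4$ on some square $B_{\delta'}(P)$, once $\eps\le\eps_0$. Return to the original variables. On this square,
\[
\cF[u]-u_t=G[0]=w_t-\sum_{j=0}^2b_j\,\partial_x^jw,\qquad(b_0,b_1,b_2)=\int_0^1(G_w,G_p,G_r)[\theta w]\,d\theta .
\]
The $b_j$ and their first two $x$-derivatives are bounded by a constant depending only on $\delta$ and $M$. Multiplying by $\varphi$ and integrating by parts removes every derivative from $w$, and yields \eqref{E:local}.
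\end{proof}

\end{document}
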